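\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Emb}{\mathcal{E}}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sign}{sign}

\title{Componentwise Eckart--Young theorems for the Moore--Penrose inverse
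and rank-structured matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The normwise condition number of the Moore--Penrose (M-P) inverse is the reciprocal of the
relative distance to the matrices of lower rank. Rump proved a componentwise version for
nonsingular matrices, with an optimally scaled condition number. This paper studies the
remaining ranks. We compare the componentwise relative distance from a real $m\times n$ matrix,
$m\ge n$, to rank $k$ with the largest value of $\sigma_{k+1}/\sigma_1$ over all row and column
scalings. The worst ratio of the two is bounded for $k=1$ and has exact order $\log n$ for
$k=2$. It is infinite for $4\le k\le n-2$, and for $k=3$ when $n\ge9$. Only $k=3$ with
$5\le n\le8$ remains undecided. Two kinds of rank structure restore the theorem at every rank,
up to factors polynomial in the size. The first is the class of Cauchy matrices with arbitrary
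nodes, where both quantities are also comparable to a Zolotarev number. The second is the class
of $\{1,1\}$-quasiseparable matrices, with perturbations acting on the parameters and scalings
on a sparse embedding. For the latter class, $O(n)$ exact arithmetic operations find parameters
that lower the rank as far as a given tolerance allows, while exceeding that tolerance by at
most a constant factor.
\end{abstract}

\section{Introduction}

A basic principle in the theory of condition numbers (CNs) is that an ill-conditioned problem
lies close to an ill-posed one. For the Moore--Penrose (M-P) inverse $M^\dagger$ of a matrix of
rank $r$, this is the theorem of Eckart, Young and Mirsky \cite{EY,Mirsky}: the relative
distance to rank $r-1$ in the spectral norm equals $1/(\|M\|_2\|M^\dagger\|_2)$. More generally,
the relative distance to rank $k$ is $\sigma_{k+1}/\sigma_1$. The usual notion of numerical rank
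rests on this fact.

When data are sparse or badly scaled, their uncertainty is better described componentwise, by
$|\Delta M|\le\ep|M|$. The least $\ep$ that allows rank $k$, denoted by $\dist_k(M)$, does not
change when rows and columns are scaled. It must therefore be compared with
\[
 \theta_k(M)=\sup_{D_1,D_2\ \mathrm{diagonal}}
 \frac{\sigma_{k+1}(D_1MD_2)}{\sigma_1(D_1MD_2)} .
\]
If $M$ has rank $r$, then $1/\theta_{r-1}(M)$ is the optimally scaled CN of its M-P inverse. For
nonsingular $M$ and $k=n-1$, Demmel \cite{Demmel} conjectured, and Rump \cite{Rump} proved, that
the distance and the reciprocal CN agree up to a factor that depends only on $n$. We call a
comparison of this kind a \emph{componentwise Eckart--Young theorem}.

Ahmad and Khatun \cite{AK} studied mixed and componentwise CNs of $M^\dagger$ for rank deficient
Cauchy--Vandermonde and $\{1,1\}$-quasiseparable (QS) matrices. Their work builds on the
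structured CNs of Dopico and Pom\'es \cite{DP}, and it admits only perturbations that preserve
the rank. This hypothesis raises two questions that first order analysis does not answer. How
far can the data move before the rank falls, and does a CN reveal this? And since rounding
usually destroys an exact rank deficiency, can nearby data of the correct rank be recovered?

We know of no general answer for $k<\min\{m,n\}-1$. For Cauchy matrices, Beckermann and Townsend
\cite{BT} bounded singular values from above by Zolotarev numbers. Moussa \cite{Moussa} showed
that these numbers give the best relative error of low rank approximation when the row nodes and
the column nodes lie in disjoint real intervals. There is also a related theory in tropical
geometry, where the tropical and Kapranov ranks of a matrix are compared \cite{DSS,KR,Shitov}.
It suggested where to look for thresholds and counterexamples. It concerns only the orders of
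magnitude of the entries, however, and does not yield bounds for small relative perturbations.

The aim of this paper is to decide when a componentwise Eckart--Young theorem holds. The main
contributions are as follows.
\begin{itemize}
\item For real $m\times n$ matrices with $m\ge n$, the worst value of $\dist_k/\theta_k$ is
bounded for $k=1$ and has exact order $\log n$ for $k=2$. It is infinite for $4\le k\le n-2$,
and for $k=3$ with $n\ge9$ (Theorem~\ref{th:general}). Consequently, Rump's theorem extends to
the M-P inverses of all matrices of rank $r$ if and only if $r\le3$.
\item A larger rank does not repair the failure. An $n\times n$ matrix can have arbitrarily
small $\theta_3$, although every matrix with the same signs has rank at least of order
$n^{1/3}/\log n$ (Theorem~\ref{th:gap}).
\item For Cauchy matrices the theorem holds at every rank, up to a polynomial factor, with no
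assumption on the ordering or separation of the nodes. For real nodes, the bound of \cite{BT} is
attained by some scaling up to the factor $(k+1)^4$ (Theorem~\ref{th:cauchy}).
\item For $\{1,1\}$-QS matrices the theorem holds at every rank, up to a polynomial factor, for
perturbations of the parameters and scalings of a sparse embedding (Theorem~\ref{th:qs}). The
rank can be restored from rounded parameters in $O(n)$ exact operations, provided that the
rounding errors are small compared with the distance to the next lower rank
(Theorem~\ref{th:alg} and Corollary~\ref{co:restore}).
\end{itemize}

Section~\ref{s2} fixes notation and collects the tools. Section~\ref{s3} treats general
matrices. Cauchy and QS matrices are the subjects of Sections~\ref{s4} and~\ref{s5}.
Section~\ref{s6} contains two examples, and Section~\ref{s7} lists what remains open.

\section{Notation and preliminaries}\label{s2}

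Matrices are real unless stated otherwise. Absolute values and inequalities are taken
entrywise, $\one$ is a vector of ones, and $\log$ is the natural logarithm. The singular values
of $M\in\R^{m\times n}$ are $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$, with $\sigma_j(M)=0$ for
$j>\min\{m,n\}$. A \emph{scaling} of $M$ is a matrix $D_1MD_2$ with $D_1,D_2$ diagonal and
nonsingular. The signs in $D_1,D_2$ have no effect on singular values.

\begin{definition}
For $k\ge0$ and $M\neq0$, let
\begin{align*}
 \dist_k(M)&=\min\{\ep\ge0:\ \rank(M+\Delta M)\le k\text{ for some }|\Delta M|\le\ep|M|\},\\
 \theta_k(M)&=\sup\{\sigma_{k+1}(A)/\sigma_1(A):\ A\text{ is a scaling of }M\}.
\end{align*}
Both are zero for $M=0$, and we put $\theta_{-1}(M)=1$. If $\rank M=r\ge1$, then
\[
 \kappa^*(M)=\inf\{\|A\|_2\|A^\dagger\|_2:\ A\text{ is a scaling of }M\}=1/\theta_{r-1}(M).
\]
\end{definition}

Both $\dist_k$ and $\theta_k$ take values in $[0,1]$, are nonincreasing in $k$, and vanish
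exactly when $\rank M\le k$. They are unchanged by scaling, permutation, transposition, and the
insertion of zero rows or columns. A perturbation with $\ep<1$ preserves all signs and zeros.
The following properties will be used repeatedly.

\begin{lemma}\label{lm:basic}
\begin{enumerate}
\item[(i)] If $\rank N\le k$ and $\|A-N\|_F\le\ep\|A\|_F$, then
$\sigma_{k+1}(A)\le\sqrt{k+1}\,\ep\,\sigma_1(A)$. In particular,
$\theta_k(M)\le\sqrt{k+1}\,\dist_k(M)$.
\item[(ii)] If $B$ is a submatrix of $M$, then $\theta_k(B)\le\theta_k(M)$.
\item[(iii)] If $B$ is $p\times p$ and $k\ge-1$, then
$\theta_{p+k}\left(\left[\begin{smallmatrix}B&0\\X&T\end{smallmatrix}\right]\right)
\ge\min\{\theta_{p-1}(B),\theta_k(T)\}$.
\item[(iv)] For $k\ge-1$, we have $\theta_{k+1}([1]\oplus M)\le\theta_k(M)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), let $A\ne0$ and $\tau=\sum_{j>k}\sigma_j^2$. The Eckart--Young theorem gives
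$\tau\le\ep^2(k\sigma_1^2+\tau)$. Since $\tau\ge\sigma_{k+1}^2$, it follows that
$\ep^2\ge\sigma_{k+1}^2/(k\sigma_1^2+\sigma_{k+1}^2)\ge\sigma_{k+1}^2/((k+1)\sigma_1^2)$.
For (ii), let the weights of the rows and columns outside $B$ tend to zero. This also proves
(iii) for $k=-1$. For $k\ge0$ and $B,T\neq0$, scale $B$ and $T$ almost optimally and to norm one.
Multiply the second block row by $t$ and the second block column by $1/t$, and let $t\to0$. The
singular values tend to those of $B\oplus T$. Part (iv) follows from
$\sigma_{k+2}([u]\oplus A)\le\sigma_{k+1}(A)$ and $\sigma_1([u]\oplus A)\ge\sigma_1(A)$.
\end{proof}

We need the following form of Ball's plank theorem.

\begin{theorem}[\cite{Ball}]\label{th:ball}
Let $\varphi_1,\dots,\varphi_n$ be linear functionals of norm one on a finite dimensional real
normed space. There is $x$ with $\|x\|\le1$ and $|\varphi_j(x)|\ge1/n$ for all $j$.
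\end{theorem}

By the Oettli--Prager theorem \cite{OP}, a matrix $A$ with $n$ columns satisfies
\begin{equation}\label{eq:op}
 \dist_{n-1}(A)\le\delta\iff |Ax|\le\delta|A||x|\text{ for some }x\ne0 .
\end{equation}
The next proposition serves as a tool. For square matrices, a sharper statement is due to Rump
\cite{Rump}. The idea of applying the plank theorem to Rump's problem is due to Zhang
\cite{Zhang}.

\begin{proposition}\label{pr:full}
Let $A\in\R^{m\times n}$ with $m\ge n$. Then $\dist_{n-1}(A)\le n^3\theta_{n-1}(B)$ for some
$n\times n$ submatrix $B$ of $A$.
\end{proposition}

\begin{proof}
We may assume that $A$ has full column rank and no zero rows. Let $0<\delta<\dist_{n-1}(A)$. For
$\xi\ge0$ define
\[
 K_\xi=\{x:|Ax|\le|A|\xi\},\qquad F(\xi)_j=\max\{x_j:x\in K_\xi\}.
\]
Each $F(\xi)_j$ is the value of a feasible and bounded linear program, so $F$ is continuous and
nonnegative. For $\eta>0$, Brouwer's theorem gives $\xi_\eta>0$ in the unit simplex with
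$F(\xi_\eta)+\eta\one=\lambda_\eta\xi_\eta$. Along a sequence $\eta\to0$ we obtain a limit
$F(\xi)=\lambda\xi$.

Suppose that $\lambda>0$. Apply Theorem~\ref{th:ball} in the span of $K_\xi$, with unit ball
$K_\xi$, to the functionals $x_j/(\lambda\xi_j)$ with $\xi_j>0$. It gives $x\in K_\xi$ with
$|x|\ge\lambda\xi/n$. Then $x\ne0$ and $|Ax|\le(n/\lambda)|A||x|$, so \eqref{eq:op} forces
$\lambda<n/\delta$. Hence, whether or not $\lambda>0$, we can fix $\eta$ with
$\lambda_\eta<n/\delta$.

The rows of $\widehat A=\diag(|A|\xi_\eta)^{-1}A\diag(\xi_\eta)$ have $1$-norm one, and
$\|x\|_\infty\le\lambda_\eta\|\widehat Ax\|_\infty$ for all $x$. Let $\widehat B$ be an
$n\times n$ submatrix of $\widehat A$ with largest $|\det\widehat B|$. By Cramer's rule, the
entries of $\widehat A\widehat B^{-1}$ have modulus at most one. Thus those of $\widehat B^{-1}$
have modulus at most $\lambda_\eta$, and
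$\|\widehat B\|_2\|\widehat B^{-1}\|_2\le n^{3/2}\lambda_\eta<n^3/\delta$. Finally, let $\delta$
increase to $\dist_{n-1}(A)$. There are only finitely many submatrices, so one of them works.
\end{proof}

\section{Componentwise distance to lower rank for general matrices}\label{s3}

For $m\ge n>k\ge1$, the best constant in a componentwise Eckart--Young theorem is
\[
 \Gamma_k(m,n)=\sup\left\{\frac{\dist_k(M)}{\theta_k(M)}:\
 M\in\R^{m\times n},\ \rank M>k\right\}.
\]
The opposite inequality is Lemma~\ref{lm:basic}(i), and Proposition~\ref{pr:full} gives
$\Gamma_{n-1}(m,n)\le n^3$. The main result of this section concerns the other ranks.

\begin{theorem}\label{th:general}
Let $m\ge n>k$. There are absolute constants $c,C>0$ such that the following hold.
\begin{enumerate}
\item[(i)] $\Gamma_1(m,n)\le32$.
\item[(ii)] $c\log n\le\Gamma_2(m,n)\le C\log n$.
\item[(iii)] If $4\le k\le n-2$, or if $k=3$ and $n\ge9$, then $\Gamma_k(m,n)=\infty$. More
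precisely, there are matrices of rank $k+1$ with $\dist_k(M)=1$ and $\theta_k(M)$ arbitrarily
small.
\end{enumerate}
\end{theorem}

For the M-P inverse this reads as follows.

\begin{corollary}\label{co:mp}
If $M\in\R^{m\times n}$, $m\ge n\ge2$, has rank $r\in\{1,2,3\}$, then
\[
 \frac{1}{\sqrt r\,\kappa^*(M)}\le\dist_{r-1}(M)\le\frac{C\log n}{\kappa^*(M)}
\]
with an absolute constant $C$. For each $r\ge4$, there are matrices of rank $r$ and of a fixed
size with $\dist_{r-1}(M)=1$ and $\kappa^*(M)$ arbitrarily large.
\end{corollary}

\subsection{Distance to ranks one and two}

Suppose that $(k+1)^3\theta_k(M)\le1/2$, and put $\eta=4(k+1)^3\theta_k(M)$. Let
$a_0,\dots,a_k$ be columns of $M$, with $a_0\neq0$. Proposition~\ref{pr:full} and \eqref{eq:op}
give $x\ne0$ with $|\sum_l x_la_l|\le(\eta/4)\sum_l|x_l||a_l|$. Since
$|x_0||a_0|\le|\sum_lx_la_l|+\sum_{l\ge1}|x_l||a_l|$, we obtain
\begin{equation}\label{eq:dep}
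 \Big|\sum_{l=0}^kx_la_l\Big|\le\eta\sum_{l=1}^k|x_l||a_l|,\qquad (x_1,\dots,x_k)\ne0 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:general}(i)]
If $\theta_1(M)>1/16$, use $\dist_1(M)\le1$. Otherwise fix a nonzero column $a_0$. By
\eqref{eq:dep}, every column is within componentwise relative distance $\eta=32\theta_1(M)$ of a
multiple of $a_0$.
\end{proof}

Rank two will be reduced to the following additive statement. Its halving argument is the one
familiar from Gromov's tree approximation lemma \cite{Gromov}.

\begin{lemma}\label{lm:cycle}
Let $[a_{ij}]$ have at most $n$ columns. Suppose that, for all $i,i',j,l$, the number
$|a_{ij}-a_{il}+a_{i'l}-a_{i'j}|$ is at most $\eta$ times the sum of the moduli of any three of
its four terms. Then there are $s_i,t_j$ with
\[
 |a_{ij}-(t_j-s_i)|\le\ep|a_{ij}|,\qquad \ep=(1+\eta)^{\log_2n}-1 .
\]
\end{lemma}

\begin{proof}
In the complete bipartite graph on the rows and columns, give the edge $i\to j$ the value
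$a_{ij}$ and the edge $j\to i$ the value $-a_{ij}$. The \emph{value} of a cycle is the sum of
the values of its edges, and its \emph{length} is the sum of their moduli. The required
inequalities form a system of difference constraints. By the negative cycle criterion, it is
solvable if the value of every simple cycle has modulus at most $\ep$ times its length.

A cycle with two edges has value zero. In a simple cycle with $L\ge4$ edges, replace
$\lfloor L/3\rfloor$ disjoint paths of three edges by the edges joining their ends. This changes
the value by at most $\eta$ times the length, and multiplies the length by at most $1+\eta$. The
new cycle has $L-2\lfloor L/3\rfloor\le L/2$ edges, as $L$ is even. Since $L\le2n$, at most
$\log_2n$ rounds lead to a cycle with two edges. Summing the changes gives the claim.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:general}(ii)]
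Put $\eta=108\theta_2(M)$. As $\dist_2(M)\le1$, we may assume that $\eta\log n$ is smaller than
a suitable absolute constant. Zero rows and columns can be ignored. Let $I$ be the support of the
first column, and scale the rows so that this column is the indicator vector $\one_I$. By
\eqref{eq:dep}, any two other columns $a_j,a_l$ satisfy
\begin{equation}\label{eq:three}
 |\alpha\one_I+\beta a_j+\gamma a_l|\le\eta(|\beta||a_j|+|\gamma||a_l|),\qquad
 (\beta,\gamma)\ne0,
\end{equation}
with coefficients that depend on $j$ and $l$. We shall find a set $J$ of columns, and scale
them, so that two properties hold. Each column outside $J$ is within componentwise relative
distance $O(\eta)$ of a multiple of $\one_I$, and for $j,l\in J$ there is a number $c_{jl}$ with
\begin{equation}\label{eq:add}
 |a_j-a_l-c_{jl}\one_I|\le O(\eta)(|a_j|+|a_l|).
\end{equation}

\emph{Case 1: some row $i_0$ is not in $I$.} Let $J$ be the support of that row, and scale its
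nonzero entries to one. If $j\notin J$ and $l\in J$, row $i_0$ of \eqref{eq:three} gives
$\gamma=0$, which proves the first property. If $j,l\in J$, it gives
$\gamma=-\beta(1+O(\eta))$, which proves \eqref{eq:add}.

\emph{Case 2: $I$ contains all rows.} Write $\osc a=\max_ia_i-\min_ia_i$, which is a seminorm.
Let $J$ consist of the columns with $\osc a_j>100\eta\|a_j\|_\infty$. The first property is then
clear. Scale the columns in $J$ so that $\osc a_j=1$, and put $R_j=\|a_j\|_\infty<1/(100\eta)$.
For $j,l\in J$ with $R_j\le R_l$, inequality \eqref{eq:three} gives
\[
 \big||\beta|-|\gamma|\big|\le\osc(\beta a_j+\gamma a_l)\le2\eta R_l(|\beta|+|\gamma|).
\]
So we can take $\beta=1$. Then both $\big|1-|\gamma|\big|$ and $\osc(a_j+\gamma a_l)$ are at
most $5\eta R_l\le1/20$, and hence $\osc(a_j+\sign(\gamma)a_l)\le1/10$.

Change the signs of the columns in $J$ so that each differs from a fixed one by a vector of
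oscillation at most $1/10$. Then $\osc(a_j+a_l)\ge9/5$ for every pair, which forces $\gamma<0$.
Thus $\gamma=-1+\omega$ with $|\omega|\le5\eta R_l$. If $R_l\le2$, then
$|\omega a_l|\le10\eta|a_l|$. If $R_l>2$, every entry of $a_l$ has modulus at least $R_l/2$. In
that event $\omega a_l$ differs from a constant vector by at most
$|\omega|\one\le10\eta|a_l|$. Either way, \eqref{eq:add} follows from \eqref{eq:three}.

We now finish the proof in both cases. If $J$ is empty, there is nothing left to do. Otherwise,
subtracting two rows of \eqref{eq:add} shows that
$|a_{ij}-a_{il}+a_{i'l}-a_{i'j}|$ is at most $O(\eta)$ times the sum of the four moduli, for
$i,i'\in I$ and $j,l\in J$. Any one term can be removed from that sum by the triangle
inequality. So Lemma~\ref{lm:cycle} applies to the block $I\times J$, and gives $s_i,t_j$ with
$\ep=O(\eta\log n)$. Fix $l\in J$, and put $g_i=-s_i$ for $i\in I$ and $g_i=a_{il}$ for
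$i\notin I$. By \eqref{eq:add} on the rows outside $I$, we have
$|a_j-t_j\one_I-g|\le O(\eta\log n)|a_j|$ for all $j\in J$. All columns have now been
approximated in the span of $\one_I$ and $g$.
\end{proof}

The logarithm cannot be removed, as the next proof shows.

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:general}(ii)]
It suffices to take $m=n$. Let $q=n-1$ and $\delta=1/(2\log(2q-1))\le1/2$. Put $s_i=2i$ and
$t_j=2j+1$. Define $M$, with indices $0,\dots,q$, by
\[
 m_{00}=0,\quad m_{i0}=m_{0j}=1,\quad m_{ij}=\sign(t_j-s_i)|t_j-s_i|^{1+\delta}
 \qquad(i,j\ge1).
\]

Suppose that $\rank N\le2$ and $|N-M|\le\ep|M|$ with $\ep<1$. Put
$a_{ij}=n_{ij}/(n_{i0}n_{0j})$. The $3\times3$ minors through the zero entry vanish, so
$a_{ij}-a_{il}+a_{i'l}-a_{i'j}=0$. Consequently
$a_{1q}=\sum_{i=1}^qa_{ii}-\sum_{i=1}^{q-1}a_{i+1,i}$. Comparing the two sides gives
\[
 (2q-1)^{1+\delta}\frac{1-\ep}{(1+\ep)^2}\le(2q-1)\frac{1+\ep}{(1-\ep)^2}.
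\]
As $(2q-1)^\delta=\ee^{1/2}$, we conclude that $\dist_2(M)\ge\tanh(1/12)$.

Now consider a scaling with row weights $u_i$ and column weights $v_j$. Let $s,t$ be independent
random variables that take the values $s_i,t_j$ $(i,j\ge1)$ with probabilities proportional to
$u_i^2,v_j^2$. Put $p=2+2\delta\le3$ and $\rho=\|t-s\|_{L^p}$. Some value $z$ of $t$ satisfies
$\|s-z\|_{L^p}\le\rho$, and then $\|t-z\|_{L^p}\le2\rho$. The quantities
\[
 S_i=\max\{1,|s_i-z|/\rho\},\qquad T_j=\max\{1,|t_j-z|/\rho\}
\]
therefore satisfy $\mathbb E S^p\le2$ and $\mathbb E T^p\le9$. The matrix $N$ given by
\[
 n_{00}=0,\quad n_{i0}=S_i^\delta,\quad n_{0j}=T_j^\delta,\quad
 n_{ij}=(\rho S_iT_j)^\delta(t_j-s_i)
\]
has rank at most two. With $w=|t_j-s_i|/(\rho S_iT_j)\le2$, we have
\[
 |m_{ij}-n_{ij}|=(\rho S_iT_j)^{1+\delta}\,w|w^\delta-1|\le2\delta(\rho S_iT_j)^{1+\delta}.
\]
The mean square of this error is at most $72\delta^2\rho^p=72\delta^2\,\mathbb E\,m_{ij}^2$. On
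the border, $S_i^\delta-1\le\delta S_i$ and $T_j^\delta-1\le\delta T_j$, so the mean square
errors are at most $9\delta^2$. After scaling, $N$ thus has relative Frobenius error at most
$9\delta$. Lemma~\ref{lm:basic}(i) gives $\theta_2(M)\le16\delta$, and the bound follows.
\end{proof}

\subsection{Distance to rank three and higher}

Perturbed configurations of points and lines always have small $\theta_3$.

\begin{lemma}\label{lm:config}
Let $P_1,\dots,P_m\in\R^3$ represent distinct points of the projective plane, and let
$L_1,\dots,L_n\in\R^3$ represent distinct lines. Put $M_0=[P_i^\top L_j]$. For every fixed
matrix $E$, we have $\theta_3(M_0+tE)=O(t)$ as $t\to0^+$.
\end{lemma}

\begin{proof}
Write $M_t=M_0+tE$. Given a scaling $A$ of $M_t$, relabel so that its weights satisfy
$u_1\ge u_2\ge\dots>0$ and $v_1\ge v_2\ge\dots>0$. There are finitely many labelings, so the
constants below do not depend on the scaling. Two distinct points lie on only one line. Hence
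the leading $2\times2$ block of $M_0$ is nonzero, and $\sigma_1(A)\ge c\,u_2v_2$ for small $t$,
with $c>0$.

Move each $L_j$ by $O(t)$ to $L_j'$ so that $P_1^\top L_j'=(M_t)_{1j}$. Put $P_1'=P_1$, and move
each other $P_i$ by $O(t)$ to $P_i'$ so that $P_i'^\top L_1'=(M_t)_{i1}$. The matrix
$[P_i'^\top L_j']$ has rank at most three. It agrees with $M_t$ in the first row and column, and
differs from it by $O(t)$ elsewhere. Therefore $\sigma_4(A)=O(t)u_2v_2$.
\end{proof}

The first example below follows the use of nonrepresentable matroids in \cite{DSS}. The second
is modeled on a partial matrix with unspecified diagonal \cite{CJRW}, and is a counterpart of
Shitov's tropical $6\times6$ example \cite{Shitov}.

\begin{proof}[Proof of Theorem~\ref{th:general}(iii)]
Let $k=3$. Take a real Pappus configuration, which has nine points, nine lines and $27$
incidences. Let $E$ have a single nonzero entry, at the incidence that is the conclusion of
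Pappus's theorem. Then $M_t=M_0+tE$ has rank at most four, and $\theta_3(M_t)=O(t)$.

Suppose that a matrix of rank at most three had the same zeros as $M_t$. Its rows are nonzero
and have pairwise different sets of zeros, and the same is true of its columns. A factorization
through $\R^3$ would thus give nine distinct points and nine distinct lines with the other $26$
incidences, but without the last. This contradicts Pappus's theorem. So $\dist_3(M_t)=1$ and
$\rank M_t=4$.

For $k=4$ and $t>0$, let
\begin{equation}\label{eq:six}
 M_t=\begin{bmatrix}I_3&I_3\\I_3&I_3+tW\end{bmatrix},\qquad
 W=\begin{bmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{bmatrix}.
\end{equation}
This matrix has rank $3+\rank W=5$. After a perturbation with $\ep<1$, the three identity blocks
are still diagonal and nonsingular. The Schur complement $S$ of the leading block therefore has
the off-diagonal signs of $W$, so that $s_{12}s_{23}s_{31}>0>s_{21}s_{32}s_{13}$. These two
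products are equal for a matrix of rank at most one. Hence $\dist_4(M_t)=1$.

Let $A$ be a scaling of $M_t$, with positive weights $u_i,v_j$ on the last three rows and
columns. Then $u_iv_i\le\sigma_1(A)$ for each $i$, and so
$\min\{u_1v_2,u_2v_1\}\le\sigma_1(A)$. Reverse the sign of whichever of $w_{12},w_{21}$ has the
smaller weight. The two cyclic products become equal. A suitable diagonal with entries $\pm1$
then turns $W$ into a matrix of rank one. This changes $A$ by at most $3t\sigma_1(A)$ in norm
and leaves rank four. Thus $\theta_4(M_t)\le3t$.

For $k>4$, use $I_{k-4}\oplus M_t$ and Lemma~\ref{lm:basic}(iv). Larger sizes are reached by
adding zero rows and columns.
\end{proof}

One might hope to save the theorem by allowing a rank $f(k)$ in place of $k$. The next result
excludes every function $f$. A tropical analogue is in \cite{KR}, and the counting of signs on
incidences follows \cite{AMY}.

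\begin{theorem}\label{th:gap}
There is $c>0$ with the following property. For all large $n$ and every $\tau>0$, there is
$M\in\R^{n\times n}$ with $\theta_3(M)\le\tau$ and $\dist_k(M)=1$ for all
$k\le c\,n^{1/3}/\log n$.
\end{theorem}

\begin{proof}
Let $q=\lfloor(n/2)^{1/3}\rfloor$. Take the points $\{1,\dots,q\}\times\{1,\dots,2q^2\}$ and the
lines $y=ax+b$ with integers $1\le a\le q$ and $1\le b\le q^2$. They have $q^4$ incidences. Add
further points and lines until there are $n$ of each. Let $E$ be $\pm1$ at the zeros of $M_0$
and zero elsewhere. As $E$ varies, the matrices $M_0+tE$ with $t>0$ have at least $2^{q^4}$
different sign patterns, none of which contains a zero.

By Warren's theorem \cite{Warren}, $N$ real polynomials of degree at most $d$ in $l\le N$
variables take at most $(4\ee dN/l)^l$ sign patterns without zeros. Applied to the entries of
$XY^\top$ with $X,Y\in\R^{n\times k}$, this allows at most $(4\ee n/k)^{2kn}$ patterns of rank
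at most $k$. For $k=\lfloor c\,n^{1/3}/\log n\rfloor$ and small $c$, this is less than
$2^{q^4}$. So some $E$ gives $\dist_k(M_0+tE)=1$ for all $t>0$. Now apply
Lemma~\ref{lm:config}.
\end{proof}

\section{Cauchy matrices}\label{s4}

We now turn to classes for which the theorem holds at every rank.

\begin{definition}
Let $X=\{c_1,\dots,c_m\}$ and $Y=\{d_1,\dots,d_n\}$ be disjoint sets of real nodes, listed with
repetitions allowed. Their \emph{Cauchy matrix} is $M=[1/(c_i-d_j)]$. Their \emph{Zolotarev
number} is
\[
 Z_k=\inf_{p,q}\ \max_{x\in X,\,y\in Y}\left|\frac{p(x)q(y)}{q(x)p(y)}\right| .
\]
Here $p,q$ are real polynomials of degree at most $k$, with $q\ne0$ on $X$ and $p\ne0$ on $Y$.
We write $Z_k^{\C}$ when complex coefficients are allowed.
\end{definition}

The upper bounds by $Z_k$ and $Z_k^\C$ in the next theorem are known \cite{BT,Moussa}. What is
new is the converse, which holds however the nodes interlace or cluster.

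\begin{theorem}\label{th:cauchy}
For every real Cauchy matrix $M\in\R^{m\times n}$ and every $k\ge0$,
\[
 \frac{\theta_k(M)}{\sqrt{k+1}}\le\dist_k(M)\le Z_k\le mn(k+1)^2\,\theta_k(M).
\]
Independently of $m$ and $n$,
\[
 \theta_k(M)\le Z_k^\C\le(k+1)^4\,\theta_k(M),\qquad \dist_{2k}(M)\le Z_k^\C .
\]
\end{theorem}

\begin{proof}
For admissible $p,q$, consider the identity
\[
 \frac1{x-y}\left(1-\frac{p(x)q(y)}{q(x)p(y)}\right)
 =\frac1{q(x)p(y)}\cdot\frac{q(x)p(y)-p(x)q(y)}{x-y}.
\]
The last factor is a polynomial of degree less than $k$ in $x$. Hence
\[
 M-\diag\big(p(c_i)/q(c_i)\big)\,M\,\diag\big(q(d_j)/p(d_j)\big)
\]
has rank at most $k$. This gives $\dist_k(M)\le Z_k$, and taking real parts gives
$\dist_{2k}(M)\le Z_k^\C$. Diagonal matrices commute with scalings, so we also obtain
$\theta_k(M)\le Z_k^\C$. In view of Lemma~\ref{lm:basic}(i), it remains to bound $Z_k$ and
$Z_k^\C$ from above. Both vanish if $X$ or $Y$ has at most $k$ elements, so assume otherwise.

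\emph{Step 1: balanced weights.} Let $V$ be the space of real polynomials of degree at most $k$.
For positive functions $w$ on $X$ and $v$ on $Y$, define
\begin{align*}
 (Fw)(y)&=\max\{|p(y)|:\ p\in V,\ |p|\le w\text{ on }X\},\qquad y\in Y,\\
 (Gv)(x)&=\max\{|q(x)|:\ q\in V,\ |q|\le v\text{ on }Y\},\qquad x\in X.
\end{align*}
These maps are monotone and positively homogeneous, and hence continuous. Let $w_*$ be the
$(k+1)$-st smallest value of $w$. Interpolation at the $k+1$ nodes of smallest weight gives
$Fw\le C_1w_*$. A multiple of the polynomial that vanishes at the $k$ nodes of smallest weight
gives $Fw\ge C_2w_*$. The constants $C_1,C_2>0$ depend only on the nodes and $k$. Similar bounds
hold for $G$. So the range of $G\circ F$ lies in a cone
$\{w>0:\max w\le C_3\min w\}$. Brouwer's theorem, applied to the section $\sum w=1$ of this
cone, gives $w>0$ and $\lambda>0$ with
\[
 v=Fw,\qquad Gv=\lambda w .
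\]

\emph{Step 2: a good rational function.} Give $V$ the norm $\max_X|p|/w$. The functionals
$p\mapsto p(y)/v(y)$ have norm one. By Theorem~\ref{th:ball}, some $p\in V$ satisfies $|p|\le w$
on $X$ and $|p|\ge v/n$ on $Y$. Likewise, some $q\in V$ satisfies $|q|\le v$ on $Y$ and
$|q|\ge\lambda w/m$ on $X$. Therefore
\begin{equation}\label{eq:z}
 Z_k\le mn/\lambda .
\end{equation}

\emph{Step 3: a good submatrix.} Choose $x_0,\dots,x_k\in X$ to maximize
$\prod_{i<l}|x_i-x_l|/\prod_iw(x_i)$, and let $\ell_0,\dots,\ell_k$ be their Lagrange basis.
Maximality gives $w(x_i)|\ell_i|\le w$ on $X$. By the definition of $F$, it follows that
$w(x_i)|\ell_i|\le v$ on $Y$. In the same way we find $y_0,\dots,y_k\in Y$ whose Lagrange basis
satisfies $v(y_j)|\ell_j'|\le v$ on $Y$ and $v(y_j)|\ell'_j|\le\lambda w$ on $X$. The matrices
\[
 T=\left[\frac{w(x_i)\ell_i(y_j)}{v(y_j)}\right]_{i,j},\qquad
 T'=\left[\frac{v(y_j)\ell_j'(x_i)}{w(x_i)}\right]_{j,i}
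\]
are inverse to each other. Their entries have modulus at most $1$ and $\lambda$, respectively.
With $\omega(z)=\prod_i(z-x_i)$, we have $\ell_i(y)=\omega(y)/((y-x_i)\omega'(x_i))$. So $T$ is
a scaling of a submatrix of $M$, and Lemma~\ref{lm:basic}(ii) gives
\begin{equation}\label{eq:th}
 \theta_k(M)\ge\frac1{(k+1)^2\lambda}.
\end{equation}
Together with \eqref{eq:z}, this proves the bound for $Z_k$.

\emph{Step 4: removing the size.} The polynomial $\sum_iw(x_i)^2\ell_i^2$ is positive on $\R$
and has degree at most $2k$. It thus equals $|p|^2$ on $\R$, for a complex polynomial $p$ of
degree at most $k$. On $X$ we have $|p|\le\sqrt{k+1}\,w$. On $Y$, interpolation gives
$v\le\sum_iw(x_i)|\ell_i|\le\sqrt{k+1}\,|p|$. Construct $q$ from the $\ell'_j$ in the same way.
Then $Z_k^\C\le(k+1)^2/\lambda$, and \eqref{eq:th} completes the proof.
\end{proof}

\begin{remark}
The first chain of inequalities also holds for complex nodes, if perturbations and polynomials
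are complex. Steps 1--3 are unchanged, except that Theorem~\ref{th:ball} is applied to the real
parts of the functionals. Step 4 needs real nodes.
\end{remark}

\section{Quasiseparable matrices}\label{sec5}\label{s5}

We use the QS representation of Eidelman and Gohberg \cite{EG}, in the notation of \cite{AK}.

\begin{definition}
Let $n\ge2$. The $\{1,1\}$-QS matrix $M(\Psi)\in\R^{n\times n}$ with the $7n-8$ real parameters
$\Psi=(\mathbf a,\mathbf e,\mathbf b,\mathbf d,\mathbf f,\mathbf g,\mathbf h)$ has entries
\[
 m_{ii}=\mathbf d_i,\qquad
 m_{ij}=\mathbf a_i\mathbf e_{i-1}\cdots\mathbf e_{j+1}\mathbf b_j\ \ (i>j),\qquad
 m_{ij}=\mathbf f_i\mathbf g_{i+1}\cdots\mathbf g_{j-1}\mathbf h_j\ \ (i<j).
\]
Any of the parameters may be zero. The \emph{structured distance} to rank $k$ is
\[
 \dist_k(\Psi)=\min\{\ep\ge0:\ \rank M(\Psi+\Delta\Psi)\le k
 \text{ for some }|\Delta\Psi|\le\ep|\Psi|\}.
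\]
\end{definition}

\subsection{Distance corresponding to the QS representation}

The scalings of $M(\Psi)$ itself do not determine this distance; see Example~\ref{ex:embed}. We
use instead the usual state space form. The equation $M(\Psi)x=0$ is equivalent to
\[
 -t_{l-1}+\mathbf h_lx_l+\mathbf g_lt_l=0,\qquad
 \mathbf a_ls_{l-1}+\mathbf d_lx_l+\mathbf f_lt_l=0,\qquad
 \mathbf e_ls_{l-1}+\mathbf b_lx_l-s_l=0
\]
for $l=1,\dots,n$. Here $s_0=t_n=0$, and the equations for $t_0$ and $s_n$ are omitted. Order
the unknowns as $x_1,t_1,s_1,x_2,t_2,s_2,\dots,x_n$. The coefficient matrix $\Emb(\Psi)$, of
order $N=3n-2$, is the \emph{sparse embedding}. Its diagonal blocks are
\[
 \begin{bmatrix}\mathbf d_1&\mathbf f_1\\ \mathbf b_1&0\end{bmatrix},\qquad
 \begin{bmatrix}0&\mathbf h_l&\mathbf g_l\\ \mathbf a_l&\mathbf d_l&\mathbf f_l\\
 \mathbf e_l&\mathbf b_l&0\end{bmatrix}\quad(1<l<n),\qquad
 \begin{bmatrix}0&\mathbf h_n\\ \mathbf a_n&\mathbf d_n\end{bmatrix}.
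\]
Its only other nonzero entries equal $-1$, in the positions $(3l-1,3l)$ and $(3l,3l-1)$ for
$l<n$. The two matrices have the same nullity, so
\begin{equation}\label{eq:rank}
 \rank\Emb(\Psi)=\rank M(\Psi)+2n-2 .
\end{equation}

\begin{theorem}\label{th:qs}
For every $\Psi$ and every $0\le k<n$,
\[
 \frac{\theta_{k+2n-2}(\Emb(\Psi))}{\sqrt N}\le\dist_k(\Psi)
 \le40N^3\,\theta_{k+2n-2}(\Emb(\Psi)).
\]
In particular, if $M(\Psi)$ has rank $r\ge1$, then
$N^{-1/2}\le\dist_{r-1}(\Psi)\,\kappa^*(\Emb(\Psi))\le40N^3$.
\end{theorem}

The proof uses only the pattern of the embedding. A \emph{chain of length $n\ge2$} is a matrix
of order $3n-2$ with arbitrary diagonal blocks of orders $2,3,\dots,3,2$. Outside these blocks
it is zero, except for nonzero \emph{links} in the positions $(3l-1,3l)$ and $(3l,3l-1)$, $l<n$.
A chain of length one is any $1\times1$ matrix. The index $c_l=3l-2$ is the \emph{center} of
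block $l$. Row $c_l$ and column $c_l$ vanish outside that block. The transpose of a chain is a
chain.

A \emph{$\delta$-perturbation} of an array multiplies each entry by a factor in
$[\ee^{-\delta},\ee^\delta]$. For $\delta\le1$, this includes all componentwise relative
perturbations of size at most $\delta/2$.

\begin{lemma}\label{lm:chain}
Let $A$ be a chain of order at most $N$, and let $0<\delta\le1$. There is an integer $\rho\ge0$
with the following properties.
\begin{enumerate}
\item[(a)] Every $\delta$-perturbation of $A$ has rank at least $\rho$.
\item[(b)] $\theta_{\rho-1}(A)\ge\delta/(2N^3)$.
\item[(c)] Some $5\delta$-perturbation $\widetilde A$ of $A$ has rank at most $\rho$, and its
first diagonal block is a $\delta$-perturbation of that of $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on the length $n$. The case $n=1$ is trivial, so let $n\ge2$.

\emph{Step 1: two reductions.} Suppose that row $c_l$ and column $c_l$ both vanish. Put a $1$ at
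their intersection. The lemma for the new chain implies the lemma for $A$, with $\rho$ reduced
by one; for (b), use Lemma~\ref{lm:basic}(iv). So we may assume that there is no such $l$.

If every $\delta$-perturbation of $A$ is nonsingular, let $\rho$ be the order of $A$ and take
$\widetilde A=A$. Then (b) follows from Proposition~\ref{pr:full}. From now on, assume that some
$\delta$-perturbation is singular.

\emph{Step 2: the first dependencies.} Let $i$ be the least index such that the first $c_i$
columns of some $\delta$-perturbation $A'$ of $A$ are dependent. Define $j$ in the same way for
rows. By transposing if necessary, we arrange that $i\le j$, and that column $c_j$ is nonzero if
$i=j$. Then $j\ge2$, because $i=j=1$ would mean that the first row and the first column both
vanish. Put $c=c_j\ge4$.

In every $\delta$-perturbation, the first $c-3=c_{j-1}$ rows are independent. They vanish in
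column $c-1$, where row $c-2$ has a link. Hence the first $c-2$ rows are independent as well.
These rows vanish from column $c$ onward. Let $R$ be the leading $(c-2)\times(c-1)$ submatrix of
$A$. Proposition~\ref{pr:full}, applied to $R^\top$, gives a square submatrix $B$ of $R$, of
order $c-2$, with $\theta_{c-3}(B)\ge\delta/(2N^3)$.

Let $U$ be the submatrix of $A$ in rows $c-1,c$ and columns $c,c+1$; if $j=n$, it has only the
column $c$. A dependency among the first $c$ rows must involve row $c-1$ or row $c$. Restricting
it to the columns from $c$ onward shows that some $\delta$-perturbation $U'$ of $U$ has rank at
most one.

\emph{Step 3: the shorter chain.} Keep one of the rows $c-1$ and $c$, choosing one that is
nonzero in $U$ if possible. Let $T$ be the submatrix of $A$ formed by the kept row, all rows
after $c$, and all columns from $c$ onward. This is a chain of length $n-j+1<n$. Let $\rho'$ and
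$\widetilde T$ be given by the induction hypothesis, and put $\rho=c-2+\rho'$. The matrix $A$
contains the submatrices
\[
 \begin{bmatrix}R&0\\ *&T\end{bmatrix}\qquad\text{and}\qquad
 \begin{bmatrix}B&0\\ *&T\end{bmatrix}.
\]
The first proves (a). The second proves (b), by Lemma~\ref{lm:basic}(ii) and (iii).

\emph{Step 4: the perturbation.} We first define the columns of $\widetilde A$ from $c$ onward.
They are zero in the first $c-2$ rows, and equal $\widetilde T$ in the rows of $T$. In $U'$, the
discarded row equals $\mu$ times the kept row for some $\mu$, where we take $\mu=0$ if $U=0$.
Fill the discarded row of $\widetilde A$ with $\mu$ times the kept row of $\widetilde T$. The
kept rows of $\widetilde T$ and of $U'$ are both $\delta$-perturbations of the kept row of $U$.
So the discarded row undergoes a $3\delta$-perturbation. The columns defined so far have rank at
most $\rho'$. Column $c$ of $\widetilde A$ is a $3\delta$-perturbation of column $c$ of $A$,
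because its other entries belong to the first block of $\widetilde T$.

If $i<j$, take the first $c-1$ columns of $\widetilde A$ from $A'$. They are dependent. If
$i=j$, first multiply the rows of block $j$ of $A'$ by factors in
$[\ee^{-4\delta},\ee^{4\delta}]$, so that column $c$ agrees with that of $\widetilde A$. Then
take the first $c-1$ columns from the resulting matrix. In this case the first $c$ columns of
$\widetilde A$ are dependent, and column $c$ is nonzero.

In both cases, one of the first $c-1$ columns lies in the span of the remaining columns of
$\widetilde A$. Thus $\rank\widetilde A\le c-2+\rho'$. Every entry has undergone at most a
$5\delta$-perturbation. Since $c\ge4$, the first diagonal block is that of $A'$. This proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:qs}]
Put $\theta=\theta_{k+2n-2}(\Emb(\Psi))$. A relative perturbation of $\Psi$ is one of
$\Emb(\Psi)$ of the same size. The lower bound therefore follows from \eqref{eq:rank} and
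Lemma~\ref{lm:basic}(i).

For the upper bound, we may assume that $2N^3\theta<1/10$, since $\dist_k(\Psi)\le1$. Apply
Lemma~\ref{lm:chain} to $\Emb(\Psi)$ with $2N^3\theta<\delta\le1/10$. Property (b) forces
$\rho\le k+2n-2$. Divide each row of $\widetilde A$ that contains a link by the modulus of that
link. The result is $\Emb(\widetilde\Psi)$ for a $10\delta$-perturbation $\widetilde\Psi$ of
$\Psi$. By \eqref{eq:rank}, $\rank M(\widetilde\Psi)\le k$. Hence
$\dist_k(\Psi)\le\ee^{10\delta}-1\le20\delta$. Now let $\delta$ decrease to $2N^3\theta$.
\end{proof}

\subsection{Restoring the rank in linear time}

The construction in Lemma~\ref{lm:chain}(c) is efficient. It extends the linear time test for
robust nonsingularity of tridiagonal matrices \cite{BCL} to QS matrices and to all ranks. We
count exact arithmetic operations and comparisons.

\begin{theorem}\label{th:alg}
Given $\Psi$ and the number $\ee^\delta$, with $0<\delta\le1$, one can compute in $O(n)$
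operations a $10\delta$-perturbation $\widetilde\Psi$ of $\Psi$ such that
\[
 \rank M(\widetilde\Psi)\le\rank M(\Psi')\quad
 \text{for every $\delta$-perturbation $\Psi'$ of $\Psi$.}
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lm:chain}(a) and (c), the parameters $\widetilde\Psi$ constructed in the preceding
proof have the required property. We show that one stage of the induction costs $O(j)$
operations. This suffices, since the stage removes $j-1\ge1$ blocks. The first reduction in
Step 1 takes one initial pass, and afterwards concerns only the first block of each new chain.
Finding $U'$ takes $O(1)$ operations. It remains to find $i$, $j$ and $A'$.

For $l<i$, consider the vectors $z\in\R^{3l}$ annihilated by the first $3l-1$ rows of some
$\delta$-perturbation of $A$. Let $S_l\subset\R^2$ be the set of their pairs
$(z_{3l-1},z_{3l})$. A nonzero $z$ has a nonzero pair, for otherwise it would be a dependency
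among the first $c_l$ columns. If some perturbation has a solution space of dimension at least
two, then $S_l=\R^2$. If not, the line of solutions depends continuously on the perturbation,
which ranges over a connected compact set. In both cases $S_l$ is the union of a closed arc of
lines through the origin, possibly one line or all of them. It is described by $O(1)$ numbers.

The next three rows involve only $z_{3l-1},\dots,z_{3l+3}$. Different rows are perturbed
independently. A row can be made to annihilate $z$ exactly when zero lies between its least and
greatest possible values at $z$. On each orthant, this condition consists of two linear
inequalities. Together with $(z_{3l-1},z_{3l})\in S_l$, the three rows therefore define a union
of $O(1)$ polyhedral cones in $\R^5$, each with $O(1)$ constraints. We have $i=l+1$ exactly when
this union contains a nonzero point with $z_{3l+2}=z_{3l+3}=0$. Otherwise its projection on
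these two coordinates is $S_{l+1}$. Fourier--Motzkin elimination performs the test and the
projection in $O(1)$ operations. The first and last blocks are treated in the same way, with
fewer variables.

Back substitution gives a dependency $z$ in $O(i)$ operations. Each row of $A'$ is then found by
linear interpolation between the two perturbations that give its extreme values at $z$. Running
the same sweep on $A^\top$ at the same time finds $j$. If the sweeps reach the end without
finding a dependency, the second reduction in Step 1 applies and the computation stops.
\end{proof}

For $\{1,1\}$-QS matrices, this answers the second question of the introduction. Rounded
parameters can be returned to the set on which the rank-preserving CNs of \cite{AK} are defined.

\begin{corollary}\label{co:restore}
Let $M(\Psi^*)$ have rank $r\ge1$, and suppose that only a $\delta$-perturbation $\Psi$ of
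$\Psi^*$ and the tolerance are known. If $\ee^{11\delta}-1<\dist_{r-1}(\Psi^*)$, then the
algorithm of Theorem~\ref{th:alg} returns an $11\delta$-perturbation $\widetilde\Psi$ of
$\Psi^*$ with $\rank M(\widetilde\Psi)=r$. The condition holds whenever
$(\ee^{11\delta}-1)\sqrt N\,\kappa^*(\Emb(\Psi^*))<1$.
\end{corollary}

\begin{proof}
As $\Psi^*$ is a $\delta$-perturbation of $\Psi$, the rank is at most $r$. By the definition of
$\dist_{r-1}(\Psi^*)$, it is at least $r$. The last statement follows from Theorem~\ref{th:qs}.
\end{proof}

\section{Examples}\label{s6}

The following examples explain the two restrictions in Section~\ref{s5}: the use of the
embedding, and the order $\{1,1\}$.

\begin{example}\label{ex:embed}
Let $n=4$ and $K>12$. Take $\mathbf a_2=\mathbf h_2=\mathbf b_3=\mathbf f_3=0$ and
$\mathbf a_3=\mathbf a_4=\mathbf h_3=\mathbf h_4=K$, and set all other parameters to one. Then
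\[
 M(\Psi)=\begin{bmatrix}1&0&K&K\\0&1&K&K\\K&K&1&0\\K&K&0&1\end{bmatrix}.
\]
Adding $I_2$ to both off-diagonal blocks produces the null vector $(1,-1,-1,1)^\top$. So
$\dist_3(M(\Psi))\le1/K$ and $\theta_3(M(\Psi))\le2/K$.

Now perturb the parameters by a relative amount of at most $1/2$. The diagonal blocks $D_1,D_2$
stay diagonal, with entries in $[1/2,3/2]$. The off-diagonal blocks $U,L$ keep rank one, with
entries at least $K/16$. The determinant equals
$\det D_1\det D_2\,(1-\operatorname{tr}(D_1^{-1}UD_2^{-1}L))$, and the trace is at least
$K^2/144>1$. Hence $\dist_3(\Psi)>1/2$. The matrix is ill-conditioned in every scaling, yet its
parameters are far from those of a singular matrix.
\end{example}

\begin{example}
Listing the rows and columns of \eqref{eq:six} in the order $1,2,4,5,6,3$ gives
\[
 \begin{bmatrix}
 1&0&1&0&0&0\\0&1&0&1&0&0\\1&0&1&t&-t&0\\0&1&-t&1&t&0\\0&0&t&-t&1&1\\0&0&0&0&1&1
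 \end{bmatrix}.
\]
This matrix is pentadiagonal, and hence $\{2,2\}$-QS. It has rank five, $\kappa^*\ge1/(3t)$ and
$\dist_4=1$. In the order $1,4,2,5,6,3$, the same matrix consists of diagonal blocks of orders
$1,4,1$ joined by links. So Lemma~\ref{lm:chain} has no analogue once a block of order four is
allowed.
\end{example}

\section{Conclusion}\label{s7}

For general real matrices, an ill-conditioned M-P inverse, even after optimal scaling, implies
componentwise closeness to lower rank when the rank is at most three or is full. For every
larger rank there are rank deficient counterexamples. Cauchy matrices satisfy the implication at
every rank. So do $\{1,1\}$-QS matrices, in terms of their parameters and sparse embedding, and
for them nearby parameters of lower rank can be found in linear time.

Several questions remain open. We have not decided whether $\Gamma_3(m,n)$ is finite for
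$5\le n\le8$. Theorem~\ref{th:cauchy} does not cover Cauchy--Vandermonde matrices with a
polynomial block. The polynomial factors in Theorems~\ref{th:cauchy} and~\ref{th:qs} are not
claimed to be optimal, and we have not analyzed the algorithm of Theorem~\ref{th:alg} in
floating point arithmetic.

\end{document}
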